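# Gaussian Projections of Kernel Data: a Proof by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Fisher's discriminant analysis is a likelihood method when the kernel data are Gaussian. Huang, Hwang and Lin (2005) supported this assumption with a limit theorem: if most data have nearly the same norm and most pairs are nearly orthogonal, then most projections are nearly normal. In this article we prove their theorem, under the same conditions, by reducing it to the law of large numbers for iid variables. By the triangle inequality, the projected data are no farther from normal than a resample of them is on average, and a resample of fixed size is asymptotically iid normal. The proof is one chain of three relations. It uses no characteristic function, no variance of a dependent sum and no convergence criterion for random measures. The same chain gives convergence of the Kolmogorov-Smirnov statistic and a finite-sample bound for any number of directions.

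*Key words and phrases:* Diaconis-Freedman effect, Gram matrix, law of large numbers, projection pursuit, reproducing kernel Hilbert space, resampling.

## 1 Introduction

Fisher's discriminant rule is best suited to groups that are approximately normal. Its kernel version first maps the inputs into a reproducing kernel Hilbert space (RKHS), so one would like to know why the mapped data should look normal. Huang, Hwang and Lin (2005), abbreviated HHL, answered this with their Theorem 5, which says that a random projection of kernel data has an asymptotically normal empirical distribution. This is the main theorem considered here. Their Theorems 6 and 7 are its scaled and centered versions.

Results of this kind go back to Sudakov (1978) and to Diaconis and Freedman (1984), whose Fourier argument HHL follow. The simplest earlier proof known to us, and the closest to ours, is that of Dümbgen and Del Conte-Zerial (2013). It is written for Euclidean data but carries over to an RKHS, and it rests on a second moment lemma of Hoeffding (1952). Finite-sample bounds were obtained by Meckes (2009, 2012) with Stein's method, concentration of measure and, in the latter article, chaining. Reeves (2017) obtained such bounds from information inequalities and Talagrand's transportation inequality.

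These arguments control the fluctuations of an average of dependent variables. Our approach first removes the dependence by resampling, after which only the iid case is left. The tools are familiar. The use of random indices, and the observation that their Gram matrix is nearly diagonal, appear for two indices in Dümbgen and Del Conte-Zerial (2013). The link between asymptotic independence and convergence of empirical measures is classical in the theory of propagation of chaos (Sznitman, 1991; Hauray and Mischler, 2014). Convexity under subsampling and the coupling of normal vectors by a matrix square root are standard. Our contribution is to combine them into a proof of the projection theorem, which we have not seen done before.

Section 2 reviews the setting and the earlier proofs. Section 3 describes the resampling, and Section 4 states the results. The proofs are collected in the Appendix, where the first one is the complete proof of the main theorem.

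## 2 Review: projections of kernel data

Let $\kappa_n$ be a positive definite kernel on $\mathcal X\subset R^p$ with window width $\sigma_n$ and RKHS $\mathcal H_n$. For nonrandom inputs $x_1,\dots,x_n$ put
$$v_j=\sqrt{\sigma_n^p}\,\kappa_n(x_j,\cdot),\qquad g_{jk}=\langle v_j,v_k\rangle_{\mathcal H_n}=\sigma_n^p\kappa_n(x_j,x_k).$$
The dependence of $v_j$ and $g_{jk}$ on $n$ is suppressed. Projecting along a Gaussian direction $h\sim N(0,\kappa_n)$ gives the values $Z_j=\langle h,v_j\rangle_{\mathcal H_n}$, with joint distribution
$$(Z_1,\dots,Z_n)\sim N\big(0,[g_{jk}]_{n\times n}\big).\tag{1}$$
Let $\theta_n(h)$ be the empirical distribution of $Z_1,\dots,Z_n$.

**Remark 1 (the random direction)** The kernel $\kappa_n$ acts on $\mathcal H_n$ as the identity, so in infinite dimensions $h$ is a generalized random element. Equivalently, one may take $h$ to be a standard normal vector in the span of $v_1,\dots,v_n$. Either reading gives (1), which is all that HHL's proof or ours uses.

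The hypothesis is that there is a constant $\tau>0$ such that, for every $\epsilon>0$, as $n\to\infty$,
$$n^{-1}\,\mathrm{card}\{j:\ |g_{jj}-\tau^2|>\epsilon\}\to0,\tag{2}$$
$$n^{-2}\,\mathrm{card}\{(j,k):\ |g_{jk}|>\epsilon\}\to0.\tag{3}$$
These are conditions (23) and (24) of HHL. They place no bound on the exceptional entries.

**Definition 1 (weak convergence in probability)** *Random distributions $\theta_n$ converge weakly to $\gamma$ in probability if $\int f\,d\theta_n\to\int f\,d\gamma$ in probability for every bounded continuous $f$.*

A basic weak neighborhood of $\gamma$ involves finitely many such integrals. So the definition says that $\theta_n$ lies in any given weak neighborhood of $\gamma$ with probability tending to one.

The two earlier proofs each pass through a criterion for this convergence. HHL compute the first two moments of the empirical characteristic function, apply Chebyshev's inequality, and cite a continuity theorem for random measures (Diaconis and Freedman, 1984, Lemma 2.2). Dümbgen and Del Conte-Zerial show that the projections of two randomly drawn data points are asymptotically independent and normal. They then apply Hoeffding's criterion (their Lemma 4.1), which is proved by expanding $E(\int f\,d\theta_n-\int f\,d\gamma)^2$ over pairs.

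## 3 Resampling and data normality

Draw $m$ indices $J=(J_1,\dots,J_m)$ uniformly from $\{1,\dots,n\}$, with replacement and independently of $h$. We call $(Z_{J_1},\dots,Z_{J_m})$ a *resample*. Its Gram matrix is
$$G=[g_{J_aJ_b}]_{m\times m}.$$
The left side of (2) is exactly $P\{|G_{aa}-\tau^2|>\epsilon\}$. For $a\ne b$, the left side of (3) is exactly $P\{|G_{ab}|>\epsilon\}$, the possibility $J_a=J_b$ included. Thus the hypothesis says that
$$G\to\tau^2I_m\ \text{ in probability, for every fixed } m.\tag{4}$$
In other words, the resample is nearly an iid normal sample. Moreover, its empirical distribution averages over $J$ to $\theta_n(h)$, and averaging cannot increase the deviation from a fixed distribution. The proof consists of these two observations.

**Example 1** Let $n=k^2$, and let the data be $k$ orthogonal vectors of norm $\tau$, each repeated $k$ times. Conditions (2) and (3) hold as $k\to\infty$. The full Gram matrix has rank only $\sqrt n$, so $Z_1,\dots,Z_n$ are far from independent. Nevertheless $G$ equals $\tau^2I_m$ with probability at least $1-m(m-1)/(2k)$.

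## 4 Theory of Gaussian projections

### 4.1 Single direction: the non-centered case

Write $\gamma=N(0,\tau^2)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1 (main theorem)** *Suppose that (2) and (3) hold. Then*

*(i) $\theta_n(h)$ converges weakly to $\gamma$ in probability, and*

*(ii) its distribution function $F_n$ satisfies $E\sup_t|F_n(t)-\Phi(t/\tau)|\to0$.*

Part (i) is Theorem 5 of HHL. Part (ii) expresses it through the Kolmogorov-Smirnov statistic.

**Remark 2 (comparison of proofs)** Relative to HHL, the Fourier transform, both moment calculations and the continuity theorem are gone. Relative to Dümbgen and Del Conte-Zerial, Hoeffding's criterion is replaced by the triangle inequality and the iid law of large numbers. For a single test function this second saving is modest, as their argument is already short. It is larger when a distance is to be bounded. A second moment treats one test function at a time, whereas the triangle inequality applies unchanged to a supremum over test functions. This is why part (ii) and Theorem 4 below need no further treatment of the dependence.

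For the scaled version, let $t_n^2=n^{-1}\sum_jZ_j^2$ and consider the condition
$$n^{-1}\sum_{j=1}^n g_{jj}\to\tau^2.\tag{5}$$

**Corollary 2** *Suppose that (2), (3) and (5) hold. Then*

*(i) $E|t_n^2-\tau^2|\to0$, and*

*(ii) the empirical distribution of $Z_1/t_n,\dots,Z_n/t_n$, defined arbitrarily when $t_n=0$, converges weakly to $N(0,1)$ in probability.*

This contains Theorem 6 of HHL, which assumes (2), (5) and $n^{-2}\sum_{j,k}g_{jk}^2\to0$. The last condition implies (3) by Markov's inequality. Their fourth moment calculation is not needed.

### 4.2 Single direction: the centered case

Let $\bar v$ and $\bar Z$ be the averages of the $v_j$ and of the $Z_j$, and put $\tilde g_{jk}=\langle v_j-\bar v,v_k-\bar v\rangle_{\mathcal H_n}$.

**Corollary 3** *Suppose that (2), (3) and (5) hold with $\tilde g$ in place of $g$. Then $n^{-1}\sum_j(Z_j-\bar Z)^2\to\tau^2$ in probability, and the empirical distribution of the $Z_j-\bar Z$ converges weakly to $\gamma$ in probability.*

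This contains Theorem 7 of HHL. Their conditions (28)–(30) are (5) and (2) for $\tilde g$, together with $n^{-2}\sum_{j,k}\tilde g_{jk}^2\to0$.

### 4.3 Multiple directions

Take independent copies $h_1,\dots,h_d$ of $h$. Let $\theta_{n,d}$ be the empirical distribution of the $n$ points $(\langle h_1,v_j\rangle,\dots,\langle h_d,v_j\rangle)\in R^d$. The bounded Lipschitz distance $\beta(\mu,\nu)$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over 1-Lipschitz functions with $|f|\le1$. For the finite-sample bound we normalize $\tau$ to one and put
$$a_n=n^{-1}\sum_j(g_{jj}-1)^2,\qquad b_n=n^{-2}\sum_{j,k}g_{jk}^2 .$$

**Theorem 4** *(i) If (2) and (3) hold and $d$ is fixed, then $\theta_{n,d}$ converges weakly to $N(0,\tau^2I_d)$ in probability.*

*(ii) For any data and all $n,d\ge1$,*
$$E\,\beta\big(\theta_{n,d},N(0,I_d)\big)\le\sqrt d\,\Big(a_n^{1/2}+27\,b_n^{1/(d+4)}\Big).$$

Part (i) is the extension that HHL state without proof after their Theorem 5.

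**Remark 3 (growing number of directions)** Suppose that $a_n$ and $b_n$ are $O(1/N)$ for some $N=N_n\to\infty$. The bound then tends to zero when $d\le\delta\log N/\log\log N$ with $\delta<2$ fixed. This is the range found by Meckes (2012) for orthogonal projections in $R^N$, where she showed that the constant 2 is sharp. The order $\sqrt d\,b_n^{1/(d+4)}$ also occurs in Theorem 1 of Reeves (2017), for the stronger quadratic Wasserstein distance. The point of part (ii) is therefore its elementary proof, not a new rate.

## Appendix

**Proof of Theorem 1:** (i) Fix a bounded continuous $f$. For a list $z=(z_1,\dots,z_r)$ of any length put
$$D(z)=\Big|\,r^{-1}\sum_{i=1}^rf(z_i)-\int f\,d\gamma\,\Big|.$$
Fix $m$, take $J$ and $G$ as in Section 3, and let $\xi\sim N(0,I_m)$ be independent of $J$. Then, as $n\to\infty$,
$$ED(Z_1,\dots,Z_n)\ \le\ ED(Z_{J_1},\dots,Z_{J_m})\ =\ ED(G^{1/2}\xi)\ \longrightarrow\ ED(\tau\xi).\tag{6}$$

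- The inequality is the triangle inequality: for fixed $h$, the average over $J$ of $m^{-1}\sum_af(Z_{J_a})$ is $n^{-1}\sum_jf(Z_j)$.
- The equality holds because, for fixed $J$, both vectors have distribution $N(0,G)$.
- The limit holds because $D$ is bounded and continuous on $R^m$, and $G^{1/2}\to\tau I_m$ in probability. The latter follows from (4), since each eigenvalue $\lambda\ge0$ of $G$ satisfies $|\sqrt\lambda-\tau|\le|\lambda-\tau^2|/\tau$.

The coordinates of $\tau\xi$ are iid with distribution $\gamma$, so $ED(\tau\xi)\le\sup|f|/\sqrt m$. As $m$ is arbitrary, $ED(Z_1,\dots,Z_n)\to0$. This proves (i).

(ii) Use (6) with
$$D(z)=\sup_t\big|r^{-1}\mathrm{card}\{i:z_i\le t\}-\Phi(t/\tau)\big|.$$
The inequality persists, because a supremum of averages is at most the average of the suprema. This $D$ is bounded by one. It is continuous, since moving each $z_i$ by at most $\delta$ changes it by at most $\delta/\tau$. Finally, the Glivenko-Cantelli theorem says that the empirical distribution function of an iid sample converges uniformly to the true one almost surely (Billingsley, 1986, Theorem 20.6). Hence $ED(\tau\xi)\to0$ as $m\to\infty$. $\square$

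**Proof of Corollary 2:** (i) For $M>0$ let
$$T_n=n^{-1}\sum_j\min(Z_j^2,M),\qquad c_M=\int\min(z^2,M)\,d\gamma(z).$$
By Theorem 1 and boundedness, $E|T_n-c_M|\to0$. By (5), $Et_n^2\to\tau^2$. Since $T_n\le t_n^2$ and $c_M\le\tau^2$,
$$E|t_n^2-\tau^2|\le E(t_n^2-T_n)+E|T_n-c_M|+(\tau^2-c_M)\to2(\tau^2-c_M).$$
Now let $M\to\infty$.

(ii) By (i), $t_n\to\tau$ in probability. When $t_n>0$, the scaled data have distribution function $u\mapsto F_n(t_nu)$, and
$$\sup_u|F_n(t_nu)-\Phi(u)|\le\sup_t|F_n(t)-\Phi(t/\tau)|+\sup_u|\Phi(t_nu/\tau)-\Phi(u)|.$$
Both terms tend to zero in probability. $\square$

**Proof of Corollary 3:** The variables $Z_j-\bar Z$ satisfy (1) with $\tilde g$ in place of $g$. The two proofs above use only (1), (2), (3) and (5), so they apply to these variables. $\square$

**Proof of Theorem 4:** (i) Now $Z_j\in R^d$. Let $\xi$ be an $m\times d$ matrix of iid standard normal entries, independent of $J$, and regard a matrix as the list of its rows. For fixed $J$, the resample and $G^{1/2}\xi$ both have $d$ independent $N(0,G)$ columns. The proof of Theorem 1(i) therefore applies word for word with $\gamma=N(0,\tau^2I_d)$.

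(ii) Let $\gamma=N(0,I_d)$, and let $D(z)$ be the $\beta$-distance between $\gamma$ and the empirical distribution of the list $z$. The inequality and the equality in (6) hold as before. We replace the limit by an estimate. With $\|\cdot\|$ the Frobenius norm, the Lipschitz condition and the Cauchy-Schwarz inequality give
$$D(G^{1/2}\xi)\le D(\xi)+m^{-1/2}\|(G^{1/2}-I_m)\xi\|.$$
Since $|\sqrt\lambda-1|\le|\lambda-1|$,
$$E\|(G^{1/2}-I_m)\xi\|^2=d\,E\|G^{1/2}-I_m\|^2\le d\,E\|G-I_m\|^2=dm\{a_n+(m-1)b_n\}.$$
Therefore
$$E\beta(\theta_{n,d},\gamma)\le\sqrt{d\{a_n+(m-1)b_n\}}+ED(\xi).\tag{7}$$

The last term concerns an iid sample, and we bound it by the usual partition argument (cf. Dudley, 1969). Cut $R^d$ into the cubes $Q$ of the lattice $s\mathbb Z^d$, where $0<s\le2$. Each point is within $s\sqrt d/2$ of the center of its cube. The sample proportion in $Q$ has mean $\gamma(Q)$ and variance at most $\gamma(Q)/m$. Moving the mass of both distributions to the centers thus gives
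$$ED(\xi)\le s\sqrt d+m^{-1/2}\sum_Q\sqrt{\gamma(Q)}.$$
The sum is the $d$th power of the corresponding one-dimensional sum, which is at most
$$2(2\pi)^{-1/4}\sqrt s\sum_{i\ge0}e^{-i^2s^2/4}\le2(2\pi)^{-1/4}\,\frac{s+\sqrt\pi}{\sqrt s}\le\frac5{\sqrt s}.$$
The choice $s=25\,m^{-1/(d+2)}$ yields
$$ED(\xi)\le26\sqrt d\;m^{-1/(d+2)}.\tag{8}$$
If this $s$ exceeds 2, then (8) holds anyway, because $D\le2$.

If $b_n>0$, take $m=\lceil b_n^{-(d+2)/(d+4)}\rceil$. Both $\sqrt{(m-1)b_n}$ and $m^{-1/(d+2)}$ are then at most $b_n^{1/(d+4)}$, so (7) and (8) give the bound. If $b_n=0$, let $m\to\infty$. $\square$
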